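\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=3cm,left=3.5cm,right=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\mc}{\mathcal}

\title{A closed class approach to a network cloud storage algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagnani and Franci analyzed a noisy best response algorithm by which the units of a finite network store their data in neighbors of bounded capacity. Under positivity assumptions on the rates, they showed that Hall's condition makes the allocation complete in finite time almost surely, and that the strict Hall condition makes the process on complete allocations ergodic, with an explicit Gibbs law. We give simpler proofs of both results. The first follows from a single count inside a closed class of partial allocations. The second follows by applying the same moves to two allocations until they coincide. No augmenting paths are constructed, and no result of matching theory, not even Hall's theorem, is used.
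\end{abstract}

\noindent\textbf{Key words.} Network allocation, noisy best response, Hall's condition, closed class, coupling

\smallskip
\noindent\textbf{AMS subject classification.} 91A22, 60J27, 05C70

\section{Introduction}

Noisy best response is a standard way of letting a population of agents maximize a potential without supervision. When every agent can always choose any of its options, the resulting Markov process is plainly irreducible. Shared capacities change the picture: one agent can block another, and it has to be proved that the dynamics does not get stuck.

This happens in the peer-to-peer storage model of Fagnani, Franci and Grasso \cite{FFG}, where each unit of a network backs up its data in the limited space offered by its neighbors. Fagnani and Franci \cite{FF} allow the units to switch on and off and prove two results, for positive rates of switching, activating and allocating. Under a Hall-type condition, all data are eventually stored with probability one \cite[Theorem~3]{FF}. Under the strict form of that condition, the process on complete allocations is ergodic and reversible, with an explicit invariant law \cite[Corollary~8]{FF}. The case of units that are always on is already treated in the arXiv version of \cite{FFG}, and more general potentials and updates are considered in \cite{FF2}.

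The proofs in \cite{FFG,FF} are based on augmenting paths. An auxiliary graph on the resources is attached to each state, and two lemmas produce paths in it that end at a resource with free space. The first result then requires a lexicographic induction on the amount of unstored data and the length of such a path. The second requires another induction on that length, along which a pair of states at minimal distance is modified. The underlying connectivity question has also been studied as a reconfiguration problem for matchings. Ito et al.\ \cite{Ito} and Bousquet et al.\ \cite{BHIM} approach it through the Gallai--Edmonds decomposition. After splitting each resource into unit slots, the connectivity needed here also follows from a far more general topological theorem of Wdowinski \cite[Theorem~2.2 and Section~6.3]{Wd}.

In this paper we do not construct a route to a complete allocation. We look instead at a closed class, where the dynamics ends up in any case, and at the units that never see free space there. These units fill their neighborhood by themselves, so Hall's condition says that they have stored everything, and the strict condition says that they do not exist. In the latter case every piece of data can be moved, and moving each piece in two suitable allocations simultaneously makes them equal. Two short arguments thus replace the auxiliary graphs, the path lemmas and the inductions on path length.

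Several ingredients have earlier sources. Testing Hall's condition on a set of full resources is classical and is done in \cite{FFG,FF}. The resources that are full throughout a class play the role of the vertices covered by every maximum matching in the Gallai--Edmonds theory \cite{LP}. The choice of a closest pair, and the observation that such a pair cannot differ at a resource with free space, come from \cite{FFG,FF}. Giving two copies the same update is the usual coupling for single-site dynamics, as in \cite{Jer}. The simplification comes from counting in a closed class and from keeping the pieces of data labeled, so that moves can be copied with no case distinction.

The rest of this section describes the model, and Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:analysis} contains the proofs: Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are the two results of \cite{FF}. Brief conclusions follow.

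\subsection{The model}

Let $\mc G=(\mc X,\mc E)$ be a finite directed graph. Its nodes are called units, or resources when they are regarded as hosts. Unit $x$ owns a set $\mc A_x$ of $\alpha_x\geq 0$ data atoms, to be stored in $N_x=\{y\mid (x,y)\in\mc E\}$, and resource $y$ can host $\beta_y\geq 0$ atoms. Let $\mc A$ be the disjoint union of the sets $\mc A_x$. For $D\subseteq\mc X$, write
\[
N(D)=\bigcup_{x\in D}N_x,\qquad \alpha(D)=\sum_{x\in D}\alpha_x,\qquad \beta(D)=\sum_{y\in D}\beta_y .
\]

A \emph{partial allocation} is a map $Q$ from a subset of $\mc A$, the \emph{stored} atoms, to $\mc X$, such that $Q(a)\in N_x$ for every stored $a\in\mc A_x$ and $|Q^{-1}(y)|\leq\beta_y$ for every $y$. Under $Q$, a resource $y$ is \emph{full} if $|Q^{-1}(y)|=\beta_y$ and \emph{available} otherwise, and a unit is \emph{complete} if all its atoms are stored. If all units are complete, $Q$ is an \emph{allocation}. The sets of partial allocations and of allocations are $\mc Q_p$ and $\mc Q$.

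The \emph{state} of $Q$ is the matrix $W=W(Q)$ with entries $W_{xy}=|Q^{-1}(y)\cap\mc A_x|$, and $W_y=\sum_xW_{xy}$ is the load of $y$. Put $\mc W=\{W(Q)\mid Q\in\mc Q\}$. The number of allocations with a given state $W\in\mc W$ is
\[
\binom{\alpha}{W}:=\frac{\prod_x\alpha_x!}{\prod_{x,y}W_{xy}!}.
\]
We shall use Hall's condition and its strict form:
\begin{align}
\alpha(D)&\leq\beta(N(D))\qquad\text{for all }D\subseteq\mc X,\label{hall}\\
\alpha(D)&<\beta(N(D))\qquad\text{for all nonempty }D\subseteq\mc X.\label{strict}
\end{align}

\begin{example}
Take the complete loopless graph on three units, with all $\alpha_x=\beta_x=1$. Then \eqref{hall} holds and \eqref{strict} fails. If units $1$ and $2$ host each other's atom, unit $3$ must wait until one of them moves. There are two allocations, and all resources are full under both, so neither can be turned into the other one atom at a time.
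\end{example}

\section{The game and the algorithm}\label{sec:algorithm}

In \cite{FF}, resource $y$ has a reliability $\lambda_y$, and parameters $k_c,k_a\geq0$ weigh congestion and aggregation. The utility of $y$ for $x$ and the potential are
\begin{gather*}
f_{xy}(W)=\lambda_y-k_cW_y/\beta_y+k_aW_{xy},\\
\Psi(W)=\sum_y\sum_{s=1}^{W_y}(\lambda_y-k_cs/\beta_y)+k_a\sum_{x,y}\sum_{s=1}^{W_{xy}}s,
\end{gather*}
where we have dropped an additive constant from $\Psi$. Let $e_{xy}$ be the matrix with a $1$ in position $(x,y)$ and zeros elsewhere. All we need from these formulas is that, whenever $U$ and $U+e_{xy}$ are states of partial allocations,
\begin{equation}\label{potential}
f_{xy}(U+e_{xy})=\Psi(U+e_{xy})-\Psi(U).
\end{equation}

The algorithm is a continuous-time Markov process $(\xi(t),Q(t))$ on $\{0,1\}^{\mc X}\times\mc Q_p$, where $\xi_x=1$ when unit $x$ is on. It depends on a parameter $\gamma>0$. Unit $x$ switches on at rate $\nu_x^{\rm on}$, switches off at rate $\nu_x^{\rm off}$ and, while on, activates at rate $\nu_x^{\rm act}$. A unit without atoms does nothing when it activates. Any other unit $x$ proceeds as follows, $W$ being the current state.
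\begin{enumerate}
\item With probability $P_x^{\rm all}(W)$ it picks an atom $a$ uniformly among its unstored atoms, and otherwise uniformly among its stored atoms. Here $P^{\rm all}_x(W)=0$ if $x$ is complete, and $P^{\rm all}_x(W)=1$ if $x$ has stored nothing.
\item Let $U$ be the state formed by all stored atoms other than $a$. The unit places $a$ in a resource $y\in N_x$ with $\xi_y=1$ and $U_y<\beta_y$, chosen with probability
\[
e^{\gamma f_{xy}(U+e_{xy})}/Z_x(\xi,U),
\]
where $Z_x(\xi,U)$ is the normalizing sum. Nothing changes if there is no such $y$, or if $a$ is currently stored in a resource that is off.
\end{enumerate}
Put $W(t)=W(Q(t))$. The total rate at which $W(t)$ jumps to a given matrix depends only on $\xi(t)$ and $W(t)$, so $(\xi(t),W(t))$ is a Markov process too.

\section{Analysis of the algorithm}\label{sec:analysis}

We first show that the allocation gets completed, and then identify the limit law. Three textbook facts on finite continuous-time Markov chains will be used \cite{Nor}. A set that is accessible from every state is hit almost surely. If some state is accessible from every state, then there is a unique invariant law, and the chain converges to it from any start. A law satisfying detailed balance is invariant, and the chain is reversible with respect to it.

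For $a\in\mc A_x$ and $y\in N_x$, the \emph{move} $a\to y$ places $a$ in $y$ and leaves all other atoms as they are. Call it \emph{legal} at $Q\in\mc Q_p$ if
\begin{center}
$y$ is available, and either $a$ is unstored or $x$ is complete.
\end{center}
We allow $y=Q(a)$, in which case nothing changes. Relocations by incomplete units are left out because the algorithm may give them probability zero.

A \emph{closed class} is a nonempty set $\mc C\subseteq\mc Q_p$ that no legal move leaves and whose elements can all be reached from one another by legal moves. Since $\mc Q_p$ is finite, some closed class can be reached from every partial allocation.

\begin{lemma}\label{lem:closed}
Assume \eqref{hall}. Let $\mc C$ be a closed class, and let $D$ be the set of units $x$ such that all resources in $N_x$ are full under every element of $\mc C$. Then $\mc C\subseteq\mc Q$ and $\alpha(D)=\beta(N(D))$.
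\end{lemma}

\begin{proof}
The resources in $N(D)$ are full throughout $\mc C$, so every legal move in $\mc C$ has its destination outside $N(D)$.

Let $x\notin D$, and choose $Q\in\mc C$ under which some $y\in N_x$ is available. Then $x$ is complete under $Q$: otherwise it could store a new atom in $y$, and $Q$ could never be reached again. So, for any $a\in\mc A_x$, the move $a\to y$ is legal at $Q$. After it, $a$ is stored outside $N(D)$, and this remains true whatever legal moves follow. These moves can lead to any element of $\mc C$.

Hence, under every element of $\mc C$, all atoms of the units outside $D$ are stored outside $N(D)$. The atoms of the units in $D$ must therefore fill $N(D)$ by themselves:
\[
\beta(N(D))\;\leq\;\#\{\text{stored atoms of units in }D\}\;\leq\;\alpha(D).
\]
By \eqref{hall} both inequalities are equalities, so the units in $D$ are complete as well.
\end{proof}

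This gives the first main result.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item all the rates $\nu_x^{\rm on}$ and $\nu_x^{\rm act}$ are positive,
\item $P_x^{\rm all}(W)>0$ whenever $\sum_yW_{xy}<\alpha_x$,
\item condition \eqref{hall} holds.
\end{enumerate}
Then, from any initial condition,
\[
\mathbb P\bigl(\exists t_0:\ W(t)\in\mc W\ \text{ for all }t\geq t_0\bigr)=1 .
\]
\end{theorem}

\begin{proof}
From any $(\xi,Q)$ the process can switch all units on. By assumptions 1 and 2, every legal move that changes the partial allocation then has positive rate. Such moves lead to a closed class, which lies in $\mc Q$ by Lemma~\ref{lem:closed}. Thus $\{0,1\}^{\mc X}\times\mc Q$ is accessible from every state and is hit almost surely. It is never left, because stored atoms stay stored.
\end{proof}

We turn to the process on allocations. Reversibility is the usual computation for Gibbs dynamics, and with labeled atoms it involves no combinatorial factor. Put
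\[
\nu(\xi)=\prod_{x:\,\xi_x=1}\nu_x^{\rm on}\prod_{x:\,\xi_x=0}\nu_x^{\rm off}.
\]

\begin{proposition}\label{prop:reversible}
On $\{0,1\}^{\mc X}\times\mc Q$, the process $(\xi(t),Q(t))$ satisfies detailed balance with respect to the weights $\nu(\xi)e^{\gamma\Psi(W(Q))}$.
\end{proposition}

\begin{proof}
If $\xi'$ arises from $\xi$ by switching $x$ on, then $\nu(\xi)\nu_x^{\rm on}=\nu(\xi')\nu_x^{\rm off}$, as required. Any other jump takes some $Q$ to some $Q'$ by moving one atom $a\in\mc A_x$ from $y$ to $y'\neq y$. Let $U$ be the state of the other atoms. By \eqref{potential}, the rate of the jump is
\[
\xi_x\xi_y\xi_{y'}\,\frac{\nu_x^{\rm act}\,e^{-\gamma\Psi(U)}}{\alpha_x\,Z_x(\xi,U)}\;\cdot\;e^{\gamma\Psi(W(Q'))},
\]
and the factor before the dot is the same for the reverse jump.
\end{proof}

It remains to prove connectivity, which is where the strict condition enters.

\begin{proposition}\label{prop:connected}
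Under \eqref{strict}, the set $\mc Q$ is a single closed class.
\end{proposition}

\begin{proof}
At an allocation, a move is legal exactly when its destination is available, and a legal move can be undone. So $\mc Q$, which is nonempty by Lemma~\ref{lem:closed}, is a union of closed classes. Let $\mc C,\mc C'$ be two of them. Choose a \emph{closest} pair $(Q,R)\in\mc C\times\mc C'$, meaning one that agrees on as many atoms as possible.

Suppose $a\to y$ is legal at $Q$. Then $R^{-1}(y)\subseteq Q^{-1}(y)$, since an atom $b$ with $R(b)=y\neq Q(b)$ could be moved to $y$ in $Q$, giving a closer pair. Hence $y$ is available under $R$, and $a\to y$ is legal at $R$ too. Performing this move in both allocations makes them agree on $a$ and affects no other atom, so the new pair is again closest. Consequently, every sequence of moves that is legal from $Q$ is also legal from $R$.

By Lemma~\ref{lem:closed} and \eqref{strict}, the set $D$ associated with $\mc C$ is empty. So every atom has a legal move at some element of $\mc C$. Visiting these elements in turn and making these moves, we get a legal sequence from $Q$ in which every atom occurs. It takes $Q$ and $R$ to the same allocation, because each atom ends at the destination of its last move. Thus $\mc C=\mc C'$.
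\end{proof}

The two propositions give the second main result. The positivity of the rates, which is implicit in \cite[Corollary~8]{FF}, is written out here.

\begin{corollary}\label{cor:main}
Assume \eqref{strict}, and let all $\nu_x^{\rm on}$ and $\nu_x^{\rm act}$ be positive. Then the process $(\xi(t),W(t))$ on $\{0,1\}^{\mc X}\times\mc W$ has the unique invariant law
\[
\mu_\gamma(\xi,W)=\frac{1}{Z_\gamma}\,\nu(\xi)\binom{\alpha}{W}e^{\gamma\Psi(W)},
\]
with $Z_\gamma$ a normalizing constant. It is reversible with respect to $\mu_\gamma$ and converges to it in law from every initial condition. If all $\nu_x^{\rm off}$ are positive as well, it is irreducible on the whole of $\{0,1\}^{\mc X}\times\mc W$.
\end{corollary}

\begin{proof}
Summing the balance equations of Proposition~\ref{prop:reversible} over the allocations with prescribed states gives detailed balance for $\mu_\gamma$. From any start, the process can switch all units on and then, by Proposition~\ref{prop:connected}, reach any $W\in\mc W$. This gives uniqueness and convergence. If all $\nu_x^{\rm off}$ are positive, it can afterwards reach any $\xi$.
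\end{proof}

\begin{remark}[Vanishing noise]
Under \eqref{strict} and the assumptions of Theorem~\ref{thm:main}, the strong Markov property extends the convergence to any initial partial allocation. The limit law of $W(t)$ is proportional to $\binom{\alpha}{W}e^{\gamma\Psi(W)}$. As $\gamma\to\infty$, it concentrates on the maximizers of $\Psi$ over $\mc W$. This is the double limit statement of \cite{FF}.
\end{remark}

\begin{remark}[Number of moves]
Once some $V\in\mc W$ is known to exist, at most $|\mc A|$ legal moves lead from any partial allocation to an allocation. Indeed, if the current state $W$ is not in $\mc W$, it holds fewer atoms than $V$. So $W_y<V_y\leq\beta_y$ for some $y$, and $W_{xy}<V_{xy}$ for some $x$. If $x$ is incomplete, let it store a new atom in $y$. Otherwise $W_{xz}>V_{xz}$ for some $z$, and we let $x$ move an atom from $z$ to $y$. Either way $\sum_{x,y}\max\{V_{xy}-W_{xy},0\}$, which is at most $|\mc A|$, drops by one. For a reader who takes the existence of an allocation from Hall's theorem, these lines are a second proof of the reachability used in Theorem~\ref{thm:main}.
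\end{remark}

\section{Conclusions}

Both convergence results of \cite{FF} rest on one fact: in a closed class, the units that never see free space fill their neighborhood with their own data. Hall's condition then forces the allocation to be complete, and its strict form allows any two allocations to be merged. The argument is qualitative, and it does not address the question, raised in \cite{FF}, of how fast the algorithm converges.

\begin{thebibliography}{9}

\bibitem{BHIM}
N.~Bousquet, T.~Hatanaka, T.~Ito and M.~M\"uhlenthaler, \emph{Shortest reconfiguration of matchings}, arXiv:1812.05419, 2018.

\bibitem{FF}
F.~Fagnani and B.~Franci, \emph{A game theoretic approach to a network cloud storage problem}, arXiv:1701.05842, 2017.

\bibitem{FF2}
F.~Fagnani and B.~Franci, \emph{A game theoretic approach to a network allocation problem}, arXiv:1809.07637, 2018.

\bibitem{FFG}
F.~Fagnani, B.~Franci and E.~Grasso, \emph{A game theoretic approach to a peer-to-peer cloud storage model}, arXiv:1607.02371, 2016.

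\bibitem{Ito}
T.~Ito, E.~D. Demaine, N.~J.~A. Harvey, C.~H. Papadimitriou, M.~Sideri, R.~Uehara and Y.~Uno, \emph{On the complexity of reconfiguration problems}, Theoret. Comput. Sci., 412 (2011), pp.~1054--1065.

\bibitem{Jer}
M.~Jerrum, \emph{A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph}, Random Structures Algorithms, 7 (1995), pp.~157--165.

\bibitem{LP}
L.~Lov\'asz and M.~D. Plummer, \emph{Matching Theory}, North-Holland, 1986.

\bibitem{Nor}
J.~R. Norris, \emph{Markov Chains}, Cambridge University Press, 1997.

\bibitem{Wd}
R.~Wdowinski, \emph{Hall's theorem for reconfigurations and higher dimensional topological connectedness}, arXiv:2511.04863, 2025.

\end{thebibliography}

\end{document}
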